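# FENCHEL DUALITY FOR INFINITE SUMS UNDER A PARTITION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an arbitrary family of proper lower semicontinuous convex functions on a Banach space whose sum is proper and lower semicontinuous. We prove the strong Fenchel duality under two conditions: for each partition of the index set into two parts, the difference of the domains of the two partial sums is absorbing; and the domains of the tails have dense union. No interior point and no uniformity over the partitions is assumed. Both conditions are necessary if the duality, or merely the subdifferential sum rule, is to hold for all families whose partial sums have domains at least as large. Under the same two conditions we derive exact KKT conditions for infinitely many continuous convex constraints, each of which is strictly feasible on its own.

**Key words.** Fenchel duality, infinite sums, Attouch–Brezis condition, Nikodym boundedness theorem, KKT conditions.

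**AMS subject classifications.** Primary, 90C25, 90C46; Secondary, 49N15, 46N10, 90C34

## 1. Introduction.

For two functions, the Fenchel duality does not require an interior point. If $f_1,f_2$ are proper lower semicontinuous convex functions on a Banach space $X$ and $\operatorname{dom}f_1-\operatorname{dom}f_2$ is absorbing, then

$$(f_1+f_2)^*(x^*)=\min\{f_1^*(x_1^*)+f_2^*(x_2^*):x_1^*+x_2^*=x^*\}\quad\forall\,x^*\in X^*.\tag{1.1}$$

This is a case of the theorem of Attouch and Brezis [1] (see also [18, Section 2.8]). Li and Ng [11] studied the corresponding property of a sum $f=\sum_{i\in I}f_i$ over an arbitrary index set, called the *strong Fenchel duality*:

$$f^*(x^*)=\min\Big\{\sum_{i\in I}f_i^*(x_i^*):\ {\sum_{i\in I}}^*x_i^*=x^*\Big\}\quad\forall\,x^*\in X^*.\tag{1.2}$$

Here $\sum^*$ is the unconditional weak\* sum. Their characterization [11, Theorem 3.2] shows that (1.2) is equivalent to other statements in the dual space, namely an identity between epigraphs and an $\epsilon$-sum rule. They verify (1.2) in two situations. In the first, all functions are finite and continuous, $I$ is countable and $\operatorname{dom}f^*=\operatorname{Im}\partial f$ [11, Theorem 4.2]. In the second, the functions are nonnegative and of a special form, $I$ is compact, and a finite-dimensionality assumption is among the hypotheses [11, Theorem 4.4].

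For countable sums that are continuous on $\operatorname{int}\operatorname{dom}f$, Vallée and Zălinescu [17] proved the equality in (1.2) at the points of $\partial f(\operatorname{int}\operatorname{dom}f)$. The closest result we know is that of Correa, Hantoute and Pérez-Aros [3, Theorem 2]. For countable sums, and for integrals on Suslin spaces, it gives an exact $\epsilon$-sum rule with an additional term normal to $\operatorname{dom}f$. It assumes that the sum and the summands have points of continuity. Other characterizations of duality for infinite or robust sums are given in [6, 12, 13], and sum rules involving limits or nearby points in [7, 8].

Our aim is to extend (1.1) itself, with its hypothesis on the domains. For $A\subseteq I$ put

$$D_A:=\Big\{x\in X:\sum_{i\in A}f_i^+(x)<+\infty\Big\},\qquad T:=\bigcup_{J\subseteq I,\ |J|<\infty}D_{I\setminus J},$$

where $f_i^+=\max\{f_i,0\}$ and $D_\emptyset=X$. We regard $D_A$ as the domain of the partial sum over $A$. The two conditions are:

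**(P)** $D_A-D_{I\setminus A}$ is absorbing for every $A\subseteq I$.

**(T)** $T$ is dense in $X$.

We work under the standing assumptions of [11, Theorem 3.2]: $f$ and all $f_i$ are proper, lower semicontinuous and convex. Theorem 3.3 shows that (P) alone gives an exact formula for $f^*$ with one additional term, the support function of $T$. Our main result, Theorem 3.4, states that (P) and (T) hold if and only if (1.2) holds for every such family whose sets $D_A$ contain the given ones. Thus they form the weakest sufficient condition for (1.2) that is preserved when these domains are enlarged. They can hold even when $\operatorname{dom}f$ is a single point and no tail has a point of continuity.

Section 4 gives sufficient conditions for particular types of families. Among other things, it removes the closure from [11, Theorem 4.1] and both additional hypotheses from [11, Theorem 4.2]. Section 5 treats KKT conditions.

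## 2. Preliminaries.

Let $X$ be a real Banach space, $I$ a nonempty set, and $\mathcal F(I)$ the collection of finite subsets of $I$, directed by inclusion. We write $\Gamma(X)$ for the proper lower semicontinuous convex functions on $X$, $\Gamma_+(X)$ for the nonnegative ones and $\Gamma_c(X)$ for the finite continuous ones. The symbols $\delta_C$, $\sigma_C$ and $\partial_\epsilon$ denote the indicator function, the support function and the $\epsilon$-subdifferential. A convex set containing $0$ is *absorbing* if it contains a positive multiple of every vector.

A sum $\sum_{i\in I}a_i$ is the limit of the finite partial sums along $\mathcal F(I)$. It exists in $[-\infty,+\infty)$ if $\sum_ia_i^+<+\infty$, and it is a real number exactly when $\sum_i|a_i|<+\infty$. A family $\{x_i^*\}\subseteq X^*$ is *weak\* summable* if $\sum_i|\langle x_i^*,x\rangle|<+\infty$ for all $x\in X$. By the uniform boundedness principle, $x\mapsto\sum_{i\in A}\langle x_i^*,x\rangle$ then belongs to $X^*$ for each $A\subseteq I$. This functional is denoted by $\sum^*_{i\in A}x_i^*$.

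We call $\{f_i\}_{i\in I}\subseteq\Gamma(X)$ *admissible* if $f:=\sum_if_i$ exists at every point and belongs to $\Gamma(X)$. A family in $\Gamma_+(X)$ is admissible as soon as its sum is finite somewhere. For an admissible family, the sets $D_A$ and $T$ are convex and contain $D_I=\operatorname{dom}f$. If $\{x_i^*\}$ is weak\* summable, Young's inequality shows that $\sum_if_i^*(x_i^*)$ exists in $\mathbb R\cup\{+\infty\}$ and that

$$\Big\langle{\sum_{i\in I}}^*x_i^*,x\Big\rangle-f(x)\le\sum_{i\in I}f_i^*(x_i^*)\quad\forall\,x\in\operatorname{dom}f.\tag{2.1}$$

An admissible family is *normalized* if $f_i(0)=0$ for all $i$. In that case $f_i^*\ge0$. Any admissible family can be normalized by choosing $x_0\in\operatorname{dom}f$ and replacing $f_i$ with $f_i(x_0+\cdot)-f_i(x_0)$. This translates $D_A$ and $T$ by $-x_0$ and adds $f_i(x_0)-\langle\cdot,x_0\rangle$ to $f_i^*$. Hence it affects neither (P), (T) nor the duality formulas below.

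**Lemma 2.1** ([11, Theorems 3.2 and 4.3]). *Let $\{f_i\}$ be admissible.*

(a) *Property (1.2) is equivalent to $\operatorname{epi}f^*=\sum^*_{i\in I}\operatorname{epi}f_i^*$, and also to*

$$\partial_\epsilon f(x)=\bigcup\Big\{{\sum_{i\in I}}^*\partial_{\epsilon_i}f_i(x):\epsilon_i\ge0,\ \sum_{i\in I}\epsilon_i=\epsilon\Big\}\quad\forall\,\epsilon\ge0,\ x\in\operatorname{dom}f.$$

(b) *If all $f_i$ are nonnegative, then $\operatorname{epi}f^*$ is the weak\* closure of $\sum^*_{i\in I}\operatorname{epi}f_i^*$.*

Here the weak\* sum of a family of sets consists of the sums of its weak\* summable selections. We write $1_A\in\ell^\infty(I)$ for the characteristic function of $A\subseteq I$.

**Lemma 2.2** (Nikodym; see [5, Section I.3]). *If $\mathcal M\subseteq\ell^\infty(I)^*$ and $\sup_{\mu\in\mathcal M}|\mu(1_A)|<+\infty$ for every $A\subseteq I$, then $\mathcal M$ is norm bounded.*

The next lemma is a form of a result of Robinson [14]. We include the short proof.

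**Lemma 2.3.** *Let $E$ be a Banach space, let $\Phi\in\Gamma_+(X\times E)$ satisfy $\Phi(0,0)=0$, and put*

$$S:=\{e\in E:\|x\|+\Phi(x,e)\le1\text{ for some }x\in X\}.$$

(a) *$S$ is convex and contains $0$. If $r:=\|x\|+\Phi(x,e)$ is finite, then $e/(1+r)\in S$.*

(b) *If $S^\circ:=\{e^*\in E^*:\sigma_S(e^*)\le1\}$ is bounded, then $S$ is a neighbourhood of $0$.*

*Proof.* Part (a) follows from convexity. In (b), the bipolar theorem shows that $\overline S$ contains a closed ball with centre $0$ and some radius $\rho>0$. Let $\|e\|\le\rho$ and $r_0:=e$. Inductively choose $e_k\in S$ with $\|r_k-e_k\|\le\rho/2$ and put $r_{k+1}:=2(r_k-e_k)$. Then $e/2=\sum_{k\ge0}2^{-k-1}e_k$.

Choose $x_k$ with $\|x_k\|+\Phi(x_k,e_k)\le1$. The series $x:=\sum_{k\ge0}2^{-k-1}x_k$ converges. By convexity and lower semicontinuity, $\|x\|+\Phi(x,e/2)\le1$, so $e/2\in S$. □

## 3. Characterization by the Domains of Partial Sums.

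We perturb the argument of each $f_i$ separately, and split the resulting multiplier into a summable part and a singular part. This device comes from the theory of convex integral functionals (Rockafellar [15], Ioffe and Levin [10]; see also [3]). The point here is that Nikodym's theorem can take over the role usually played by a point of continuity.

For $t\in\ell^\infty(I)$ and $u\in X$ write $t\otimes u:=(t_iu)_{i\in I}\in X^I$, and let $V$ be the linear span of these families. Given a normalized family, put

$$\mathcal S:=\Big\{v\in V:\|x\|+\sum_{i\in I}f_i^+(x+v_i)\le1\text{ for some }x\in X\Big\}.$$

**Lemma 3.1.** *Let $\{f_i\}$ be normalized and satisfy* (P).

(a) *For each $A\subseteq I$, the set $\{u\in X:1_A\otimes u\in\mathcal S\}$ is a neighbourhood of $0$.*

(b) *For each $u\in X$, the set $\{t\in\ell^\infty(I):t\otimes u\in\mathcal S\}$ is a neighbourhood of $0$.*

*Proof.* Both sets have the form considered in Lemma 2.3, with $\Phi(x,u)=\sum_if_i^+(x+1_A(i)u)$ and $\Phi(x,t)=\sum_if_i^+(x+t_iu)$, respectively.

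Given $A$ and $u$, use (P) to write $\lambda u=a-b$ with $\lambda>0$, $a\in D_A$ and $b\in D_{I\setminus A}$. Then $\sum_if_i^+(b+\lambda1_A(i)u)<+\infty$. By Lemma 2.3(a), $\mathcal S$ contains a positive multiple of $1_A\otimes u$. The same holds with $-u$ in place of $u$.

The polar of the set in (a) is therefore pointwise bounded, hence bounded. The polar of the set in (b) is bounded at every $1_A$, hence bounded by Lemma 2.2. Now apply Lemma 2.3(b). □

**Lemma 3.2.** *Let $\{f_i\}$ be normalized and satisfy* (P), *and let $x^*\in\operatorname{dom}f^*$. There is a linear functional $\Lambda$ on $V$ such that:*

(a) *$\Lambda(1_I\otimes u)=\langle x^*,u\rangle$ for all $u\in X$;*

(b) *$\Lambda(v)\le f^*(x^*)+\sum_if_i(v_i)$ for all $v\in V$ with $\sum_if_i^+(v_i)<+\infty$;*

(c) *$\Lambda(1_A\otimes\cdot)\in X^*$ for all $A\subseteq I$, and $\Lambda(\cdot\otimes u)\in\ell^\infty(I)^*$ for all $u\in X$.*

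*Proof.* For $v\in V$ let $F(v):=\sum_if_i(v_i)$ if $\sum_if_i^+(v_i)<+\infty$, and $F(v):=+\infty$ otherwise. The function $F:V\to[-\infty,+\infty]$ has a convex epigraph, and $F(1_I\otimes x)=f(x)$. Hence

$$p(v):=\inf_{x\in X}\{F(v+1_I\otimes x)-\langle x^*,x\rangle\}$$

is convex, $p(0)=-f^*(x^*)\in\mathbb R$, and $p\le1+\|x^*\|$ on $\mathcal S$.

By Lemma 3.1(b), the convex cone generated by $\operatorname{dom}p$ contains every $\pm t\otimes u$, so it equals $V$. Thus $p$ is finite at $0$, which is an algebraic interior point of its domain. It follows that $p$ never takes the value $-\infty$, and that its directional derivative at $0$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional $\Lambda$ with

$$\Lambda(v)\le p(v)-p(0)\quad\forall\,v\in V.$$

Since $p(1_I\otimes u)-p(0)=\langle x^*,u\rangle$, applying this inequality to $\pm1_I\otimes u$ proves (a). Since $p\le F$, we obtain (b). Finally, $\Lambda$ is bounded above on $\mathcal S$, so (c) follows from Lemma 3.1. □

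**Theorem 3.3.** *Let $\{f_i\}_{i\in I}$ be admissible and satisfy* (P). *Then, for every $x^*\in X^*$,*

$$f^*(x^*)=\min\Big\{\sum_{i\in I}f_i^*(x_i^*)+\sigma_T(s^*):\ {\sum_{i\in I}}^*x_i^*+s^*=x^*\Big\}.\tag{3.1}$$

*Proof.* We may assume that the family is normalized. By (2.1) and the inclusion $\operatorname{dom}f\subseteq T$, every value on the right is at least $f^*(x^*)$. This settles the case $f^*(x^*)=+\infty$.

Otherwise, take $\Lambda$ from Lemma 3.2 and put $x_i^*:=\Lambda(1_{\{i\}}\otimes\cdot)\in X^*$. Evaluating $\Lambda(\cdot\otimes u)$ at finitely supported families of signs gives

$$\sum_{i\in I}|\langle x_i^*,u\rangle|\le\|\Lambda(\cdot\otimes u)\|<+\infty\quad\forall\,u\in X.$$

Thus $s^*:=x^*-\sum_i^*x_i^*$ is well defined.

Fix $K\in\mathcal F(I)$, points $z_i\in\operatorname{dom}f_i$ $(i\in K)$, and $z\in T$. For all sufficiently large finite $J\supseteq K$ we have $z\in D_{I\setminus J}$. Apply Lemma 3.2(a) and (b) to

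$$v=\sum_{i\in K}1_{\{i\}}\otimes z_i+1_{I\setminus J}\otimes z.$$

Since $f_i(0)=0$ for $i\in J\setminus K$, we get

$$\sum_{i\in K}\big(\langle x_i^*,z_i\rangle-f_i(z_i)\big)+\Big\langle x^*-\sum_{i\in J}x_i^*,z\Big\rangle\le f^*(x^*)+\sum_{i\notin J}f_i^+(z).$$

As $J$ increases, the second term on the left tends to $\langle s^*,z\rangle$ and the last sum tends to $0$. Taking suprema over the $z_i$, over $z$, and then over $K$, we obtain

$$\sum_{i\in I}f_i^*(x_i^*)+\sigma_T(s^*)\le f^*(x^*).\qquad\square$$

**Remark 3.1.** By (2.1) and the inequality $\sigma_{\operatorname{dom}f}\le\sigma_T$, formula (3.1) remains true with $\operatorname{dom}f$ in place of $T$. That weaker formula is the conjugate form of the rule in [3, Theorem 2]. So, for admissible sums on Banach spaces, Theorem 3.3 replaces the continuity assumption of [3] by (P) and confines the additional term to a smaller set.

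An admissible family $\{g_i\}_{i\in I}$ is called *wider* than $\{f_i\}_{i\in I}$ if $\sum_{i\in A}g_i^+(x)<+\infty$ whenever $A\subseteq I$ and $x\in D_A$. In particular, every admissible family is wider than itself.

**Theorem 3.4.** *Let $\{f_i\}_{i\in I}$ be admissible. The following statements are equivalent, where $g$ denotes $\sum_ig_i$.*

(i) *Conditions* (P) *and* (T) *hold.*

(ii) *Every wider family $\{g_i\}$ satisfies the strong Fenchel duality.*

(iii) *Every wider family $\{g_i\}$ satisfies*

$$\inf_{x\in X}g(x)=\max\Big\{-\sum_{i\in I}g_i^*(x_i^*):{\sum_{i\in I}}^*x_i^*=0\Big\}.$$

(iv) *Every wider family $\{g_i\}$ satisfies $\partial g(x)=\sum^*_{i\in I}\partial g_i(x)$ for all $x\in\operatorname{dom}g$.*

*In particular,* (P) *and* (T) *imply (1.2).*

*Proof.* [(i) ⇒ (ii)] Both conditions pass to wider families. The support function of a dense set is $\delta_{\{0\}}$, so (3.1) reduces to (1.2).

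[(ii) ⇔ (iii)] Statement (iii) is the case $x^*=0$ of (ii). Conversely, subtracting $x^*$ from one member of a wider family gives another wider family. For this new family, (iii) is the equality (1.2) at $x^*$ for the original one.

[(ii) ⇒ (iv)] Take $\epsilon=0$ in Lemma 2.1(a).

[(iv) ⇒ (i)] Normalize the family and then replace $f_i$ by $f_i^+$; the latter operation changes no $D_A$. We may thus assume that $f_i\ge0=f_i(0)$, so that $f_i^*\ge0=f_i^*(0)$. Write $f_A:=\sum_{i\in A}f_i$.

Call $\{g_i\}\subseteq\Gamma_+(X)$ a *test family* if $g_i\le f_i+c_i$ for some constants $c_i\ge0$ with $\sum_ic_i<+\infty$. Test families are admissible and wider, so (iv) applies to them.

On the vector space of weak\* summable families $w=(w_i)_{i\in I}$ in $X^*$, define

$$N(w):=\Big\|{\sum_{i\in I}}^*w_i\Big\|+\sum_{i\in I}f_i^*(w_i),\qquad W:=\{w:N(w)\le1\}.$$

The function $N$ is convex and $N(0)=0$. Hence $w\in rW$ whenever $r\ge1$ and $N(w)\le r$.

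*Step 1. For each $j\in I$, $\sup_{w\in W}\|w_j\|<+\infty$.*

We first show that $D_{\{j\}}-D_{I\setminus\{j\}}$ is absorbing. Suppose that it contains no positive multiple of some $u$. Put $g_i:=f_i$ for $i\ne j$, and

$$g_j(x):=\min_{0\le\tau\le1}\{f_j(x+\tau u)+1-\sqrt\tau\}.$$

This function is convex, and it is lower semicontinuous because $[0,1]$ is compact. Also $0\le g_j\le f_j+1$, so $\{g_i\}$ is a test family.

If $x\in D_{I\setminus\{j\}}$, then $f_j(x+\tau u)=+\infty$ for all $\tau>0$, and so $g_j(x)=f_j(x)+1$. Consequently $g=f+1$ and $0\in\partial g(0)$. However, $g_j(-\tau u)\le g_j(0)-\sqrt\tau$ for $0\le\tau\le1$, so $\partial g_j(0)=\emptyset$. This contradicts (iv).

Now let $u\in X$, and write $\lambda u=a-b$ with $\lambda>0$, $a\in D_{\{j\}}$ and $b\in D_{I\setminus\{j\}}$. For $w\in W$, Young's inequality gives

$$\lambda\langle w_j,u\rangle=\langle w_j,a\rangle+\sum_{i\ne j}\langle w_i,b\rangle-\Big\langle{\sum_{i\in I}}^*w_i,b\Big\rangle\le1+f_j(a)+f_{I\setminus\{j\}}(b)+\|b\|.$$

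The uniform boundedness principle completes this step.

*Step 2. There is a constant $M$ such that*

$$\sum_{i\in I}|\langle w_i,u\rangle|\le M\|u\|\quad\forall\,w\in W,\ u\in X.\tag{3.2}$$

By the uniform boundedness principle, it suffices to bound the left side over $W$ for each fixed $u$. Suppose that $w^k\in W$ and $\sum_i|\langle w_i^k,u\rangle|\to+\infty$. The set $I_0$ of indices $i$ such that $\langle w_i^k,u\rangle\ne0$ for some $k$ is countable. Choose summable numbers $a_i$ that are positive on $I_0$ and zero elsewhere.

Let $\theta_k\ge0$ and $\sum_k\theta_k=1$, and define

$$g_i(x):=\sum_k\theta_k\big(\langle w_i^k,x\rangle+a_i\big)^+.$$

By Step 1, each $g_i$ is a Lipschitz convex function. For $i\in I_0$ it is affine near $0$, with gradient $\sum_k\theta_kw_i^k$. By Young's inequality, $\{g_i\}$ is a test family with $c_i=a_i+\sum_k\theta_kf_i^*(w_i^k)$. Interchanging sums of nonnegative terms, we find

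$$g(x)=\sum_k\theta_k\sum_{i\in I}\big(\langle w_i^k,x\rangle+a_i\big)^+\ge\Big\langle\sum_k\theta_k{\sum_{i\in I}}^*w_i^k,\ x\Big\rangle+g(0).$$

The last series in $k$ converges in norm because $w^k\in W$. Thus $\partial g(0)\ne\emptyset$. By (iv), the sets $\partial g_i(0)$ have a weak\* summable selection, and therefore

$$L\theta:=\Big(\sum_k\theta_k\langle w_i^k,u\rangle\Big)_{i\in I_0}\in\ell^1(I_0).$$

By linearity this holds for every $\theta\in\ell^1$. Each coordinate of $L$ is continuous by Step 1, so $L:\ell^1\to\ell^1(I_0)$ is bounded by the closed graph theorem. But its values at the unit vectors are unbounded, a contradiction.

*Step 3. For each $u\in X$ and $\eta>0$ there is $J\in\mathcal F(I)$ such that*

$$\sum_{i\notin J}|\langle w_i,u\rangle|\le\eta\quad\forall\,w\in W.\tag{3.3}$$

It suffices to find, for each $u$, a finite $J$ with $\sum_{i\notin J}\langle w_i,u\rangle^+\le2$ for all $w\in W$; one then applies this to $\pm4u/\eta$. Suppose that no such $J$ exists for some $u$.

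For $w\in W$, the indices with $\langle w_i,u\rangle\le f_i^*(w_i)$ contribute at most $1$ to this sum. We can therefore choose inductively $w^k\in W$ and pairwise disjoint nonempty finite sets $B_k\subseteq I$ such that

$$\langle w_i^k,u\rangle>f_i^*(w_i^k)\quad(i\in B_k),\qquad\langle y_k^*,u\rangle\ge1,\quad\text{where }y_k^*:=\sum_{i\in B_k}w_i^k.$$

Put

$$g_i(x):=\Big(\langle w_i^k,x-u\rangle-\frac1{k|B_k|}\Big)^+\quad(i\in B_k),$$

and $g_i:=0$ for the remaining indices. Young's inequality gives $g_i\le f_i$, so this is a test family. Each $g_i$ vanishes near $u$. Hence $g(u)=0$, and $\partial g(u)=\{0\}$ by (iv).

On the other hand, $g(x)\ge\langle y_k^*,x-u\rangle-1/k$ for all $x$ and $k$. By (3.2), the sequence $(y_k^*)$ is bounded, so it has a weak\* cluster point $y^*$. Then $y^*\in\partial g(u)$ and $\langle y^*,u\rangle\ge1$, a contradiction.

*Step 4. For each $A\subseteq I$ and $y^*\in\operatorname{dom}f_A^*$ there is a weak\* summable family $w$, vanishing outside $A$, such that*

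$${\sum_{i\in I}}^*w_i=y^*,\qquad\sum_{i\in I}f_i^*(w_i)\le f_A^*(y^*).\tag{3.4}$$

This is trivial for $A=\emptyset$. Otherwise, by Lemma 2.1(b), it is enough to show that the convex set $E_A:=\sum^*_{i\in A}\operatorname{epi}f_i^*$ is weak\* closed. By the Krein–Šmulian theorem, we need only consider a bounded net $(y_\nu^*,\alpha_\nu)$ in $E_A$ with weak\* limit $(y^*,\alpha)$.

Choose families $w^\nu$, vanishing outside $A$, with $\sum_i^*w_i^\nu=y_\nu^*$ and $\sum_if_i^*(w_i^\nu)\le\alpha_\nu$. They all lie in $rW$ for some $r$. By Step 1 and the theorems of Alaoglu and Tychonoff, we may pass to a subnet such that $w_i^\nu\to w_i$ weak\* for every $i$.

The bounds (3.2) and (3.3), multiplied by $r$, hold for all $w^\nu$ and pass to $w$. The first shows that $w$ is weak\* summable, and the second that $\sum_i^*w_i=y^*$. Since the $f_i^*$ are nonnegative and weak\* lower semicontinuous, $\sum_if_i^*(w_i)\le\alpha$. Thus $(y^*,\alpha)\in E_A$.

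*Step 5. Condition* (T) *holds.*

Otherwise, separation gives $s^*\ne0$ with $\sigma_T(s^*)<+\infty$. After scaling, we may assume that $\|s^*\|+\sigma_T(s^*)\le1$. For every finite $J$ we have $f_{I\setminus J}^*(s^*)\le\sigma_T(s^*)$. By Step 4, $s^*$ is the sum of a member of $W$ that vanishes on $J$. As $J$ is arbitrary, (3.3) forces $s^*=0$, a contradiction.

*Step 6. Condition* (P) *holds.*

Fix $A\subseteq I$, and let $S\subseteq X$ be the set of Lemma 2.3 for

$$\Phi(x,u):=f_A(x+u)+f_{I\setminus A}(x).$$

Since $S\subseteq D_A-D_{I\setminus A}$, it suffices to show that $S^\circ$ is bounded. Let $y^*\in S^\circ$. By Lemma 2.3(a),

$$\langle y^*,u\rangle\le1+\|x\|+\Phi(x,u)\quad\forall\,x,u\in X.$$

Taking suprema over $u$ and then over $x$ gives

$$f_A^*(y^*)+\big(f_{I\setminus A}+\|\cdot\|\big)^*(-y^*)\le1.$$

By (1.1), there is $z^*$ with $\|y^*+z^*\|\le1$ and $f_A^*(y^*)+f_{I\setminus A}^*(z^*)\le1$. Apply Step 4 to $(A,y^*)$ and to $(I\setminus A,z^*)$, and add the two families. The result $w$ satisfies $N(w)\le2$ and $\sum^*_{i\in A}w_i=y^*$. Hence $\|y^*\|\le2M$ by (3.2). □

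**Note 3.1.** The necessity in Theorem 3.4 concerns the whole class of wider families. A single family may satisfy (1.2) without (P), as $f_1=f_2=\delta_{\{0\}}$ on $\mathbb R$ shows. Corollary 4.2 below gives a criterion for a single family.

The following examples show that three natural weakenings of (i) are not sufficient.

**Example 3.1** (*Condition* (T) *cannot be omitted*). On $\mathbb R$ let $f_n(x)=(x-1/n)^+$. Then $f=\delta_{(-\infty,0]}$, so (P) holds. But $\partial f(0)=[0,+\infty)$, while $\partial f_n(0)=\{0\}$ for all $n$. A similar boundary effect appears in [17, Proposition 12].

**Example 3.2** (*Partitions with a finite part do not suffice*). Let $(e_n)$ be a Schauder basis of $X$ with coefficient functionals $(e_n^*)$, and let $f_n:=\delta_{\ker e_n^*}$. Then $f=\delta_{\{0\}}$ and $T=\operatorname{span}\{e_n\}$. Moreover, $D_A-D_{I\setminus A}=X$ whenever $A$ or its complement is finite.

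If the basis is unconditional, then (P) holds, and hence so does (1.2). Conversely, (1.2) makes every $x^*$ a weak\* sum of multiples of the $e_n^*$, so that

$$\sum_n|\langle x^*,e_n\rangle\langle e_n^*,x\rangle|<+\infty\quad\forall\,x\in X,\ x^*\in X^*.$$

The projections onto finite sets of coordinates are then uniformly bounded, that is, the basis is unconditional. Thus (1.2) fails for every conditional basis.

**Example 3.3** (*The space cannot be replaced by a closed subspace*). For two functions, it suffices that the cone generated by the difference of the domains be a closed subspace [1]. Let $Y\subseteq X=C[0,1]$ be isometric to $\ell^1$, with coordinate functionals $y_n^*\in Y^*$. Let $f_n$ equal $y_n^*$ on $Y$ and $+\infty$ elsewhere. This family is admissible, and $D_A=Y$ for all nonempty $A$.

If (1.2) held, the $y_n^*$ would have a weak\* summable family of extensions to $X$. These would define a bounded projection of $X$ onto $Y$. No such projection exists, since $C[0,1]^*$ is weakly sequentially complete and so contains no copy of $\ell^\infty$.

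## 4. Sufficient Conditions for Particular Types.

### 4.1. Continuous type and generating domains.

**Theorem 4.1.** *Let $\{f_i\}_{i\in I}$ be admissible. If $\operatorname{dom}f-\operatorname{dom}f$ is absorbing and* (T) *holds, then (1.2) holds. In particular, if $f$ and all $f_i$ belong to $\Gamma_c(X)$, then*

$$\operatorname{epi}f^*={\sum_{i\in I}}^*\operatorname{epi}f_i^*$$

*for every index set $I$.*

*Proof.* Every $D_A$ contains $\operatorname{dom}f$, so (P) holds. If $f$ is finite, then also $T=X$. Apply Theorem 3.4 and Lemma 2.1(a). □

The last assertion is [11, Theorem 4.2] without countability and without the hypothesis $\operatorname{dom}f^*=\operatorname{Im}\partial f$. For countable $I$ it can also be deduced from [3, Theorem 2]. The first assertion reaches beyond the continuity assumption of [3], as the next example shows.

**Example 4.1.** Let $X=\ell^2(\mathbb Z)$, $0\le\theta<1/2$, and

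$$C_n:=\{x:x_n\ge\theta(|x_{n-1}|+|x_{n+1}|)\},\qquad C:=\bigcap_{n\in\mathbb Z}C_n.$$

Let $f_n\in\Gamma_+(X)$ be any functions with $f_n(x)\le x_n^2$ on $C_n$. Then $C\subseteq\operatorname{dom}f$, and $T$ contains all finitely supported vectors.

The positive operator $(Rx)_n=\theta(x_{n-1}+x_{n+1})$ has norm less than $1$. Given $u\in X$, put $y:=\sum_{k\ge0}R^k(|u|+R|u|)$. Then $y\ge Ry\ge0$ and

$$y+u\ge y-|u|=Ry+R|u|\ge R|y+u|.$$

So $y$ and $y+u$ lie in $C$. Thus $C-C=X$, and (1.2) holds. If each $f_n$ is $+\infty$ outside $C_n$, then no tail of the sum has a domain with nonempty interior.

The continuous case also gives a primal criterion, of exact penalty type, for one family and one functional. Write $(h\,\square\,q)(x):=\inf_y\{h(y)+q(x-y)\}$.

**Corollary 4.2.** *Let $\{f_i\}$ be admissible and $x^*\in\operatorname{dom}f^*$. The equality in (1.2) holds at $x^*$ if and only if there are continuous seminorms $q_i$, with $\sum_iq_i$ finite on $X$, such that the functions $g_i:=f_i\,\square\,q_i$ and $g:=\sum_ig_i$ are real-valued and*

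$$\inf_{x\in X}\{g(x)-\langle x^*,x\rangle\}=\inf_{x\in X}\{f(x)-\langle x^*,x\rangle\}.\tag{4.1}$$

*Proof.* Normalize the family, so that $g_i\le\min\{f_i,q_i\}$.

Suppose such seminorms exist. Their sum is a finite lower semicontinuous seminorm, hence continuous. The convex functions $g_i$ and $g$ are therefore bounded above near $0$, and so belong to $\Gamma_c(X)$. By Theorem 4.1, there is a decomposition $x^*=\sum_i^*x_i^*$ with

$$f^*(x^*)=g^*(x^*)=\sum_ig_i^*(x_i^*)\ge\sum_if_i^*(x_i^*).$$

Together with (2.1), this is the required equality.

Conversely, let $\{x_i^*\}$ attain the value $f^*(x^*)$ in (1.2), and take $q_i:=|\langle x_i^*,\cdot\rangle|$. Then $x_i^*-f_i^*(x_i^*)\le g_i\le q_i$. Hence $g_i$ and $g$ are real-valued, and $x^*-f^*(x^*)\le g\le f$. This gives (4.1). □

### 4.2. Linear domains.

Here each $D_A$ is a linear subspace, not necessarily closed. This is the case for families of extended-valued seminorms or nonnegative quadratic forms.

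**Theorem 4.3.** *Let $X$ be reflexive and $\{f_i\}$ admissible. Suppose that each $D_A$ is a linear subspace and that $D_A+D_{I\setminus A}=X$ for all $A\subseteq I$. Then* (T) *and (1.2) hold.*

*Proof.* Normalize at $x_0=0$ and fix $u\in X$. By Lemma 3.1(b), there is $\rho>0$ such that $\rho1_{I\setminus J}\otimes u\in\mathcal S$ for all $J\in\mathcal F(I)$. Hence there are points $x_J$ with

$$\|x_J\|\le1,\qquad\sum_{i\in J}f_i^+(x_J)\le1,\qquad x_J+\rho u\in T.$$

Let $x$ be a weak cluster point of the net $(x_J)$. Weak lower semicontinuity gives $\sum_{i\in K}f_i^+(x)\le1$ for every finite $K$, so $x\in D_I\subseteq T$. Also $x+\rho u\in\overline T$. Since $\overline T$ is a subspace, $u\in\overline T$. Thus (T) holds, and Theorem 3.4 applies. □

For the indicators of the hyperplanes of a total biorthogonal system, this phenomenon is known from the work of Bachelis and Rosenthal [2] and of Davis, Dean and Singer [4]. Some assumption on $X$ is needed. On $\ell^\infty$, the family $f_n=\delta_{\{x:\,x_n=0\}}$ satisfies (P), but (1.2) fails at every nonzero functional that vanishes on $c_0$.

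### 4.3. Compact index sets.

When $I$ is compact, lower semicontinuity of the domains with respect to the index can sometimes replace (T). For $j\in I$, let $T_j$ be the union of the sets $D_{U\setminus\{j\}}$ over all neighbourhoods $U$ of $j$. Consider the condition

**(L)** $\operatorname{dom}f_j\subseteq\overline{T_j}$ for every $j\in I$.

A compact Hausdorff space is *scattered* if each nonempty subset has a relatively isolated point. For a compact metric space this means that it is countable. We use the following facts (see [16]). A scattered compact Hausdorff space has a base of clopen sets, and all Radon measures on it are purely atomic. Every other compact Hausdorff space carries an atomless Radon probability measure.

**Theorem 4.4.** *For a compact Hausdorff space $I$, the following statements are equivalent.*

(i) *$I$ is scattered.*

(ii) *On every Banach space, each admissible family $\{f_i\}_{i\in I}$ with* (P) *and* (L) *satisfies (1.2).*

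*Proof.* [(i) ⇒ (ii)] Normalize the family. By (2.1) we need only consider $x^*\in\operatorname{dom}f^*$. Take $\Lambda$ from Lemma 3.2. For $u\in X$, let $m_u$ be the Radon measure representing $\Lambda(\cdot\otimes u)$ on $C(I)$. By regularity,

$$m_u(\{j\})=\lim_U\Lambda(1_U\otimes u),$$

where $U$ decreases through the clopen neighbourhoods of $j$. The functionals $\Lambda(1_U\otimes\cdot)\in X^*$ are pointwise bounded, hence bounded. So $\langle y_j^*,u\rangle:=m_u(\{j\})$ defines $y_j^*\in X^*$. Each $m_u$ is purely atomic and $m_u(I)=\langle x^*,u\rangle$, so $\sum_j^*y_j^*=x^*$.

Fix $K\in\mathcal F(I)$ and points $a_j\in\operatorname{dom}f_j$, $z_j\in T_j$ for $j\in K$. Take pairwise disjoint clopen neighbourhoods $U_j$ of the points $j\in K$ with $z_j\in D_{U_j\setminus\{j\}}$. Apply Lemma 3.2(b) to

$$v=\sum_{j\in K}\big(1_{\{j\}}\otimes(a_j-z_j)+1_{U_j}\otimes z_j\big).$$

This gives

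$$\sum_{j\in K}\big(\Lambda(1_{\{j\}}\otimes(a_j-z_j))+m_{z_j}(U_j)-f_j(a_j)\big)\le f^*(x^*)+\sum_{j\in K}\sum_{i\in U_j\setminus\{j\}}f_i^+(z_j).$$

As the $U_j$ shrink, the double sum tends to $0$ and $m_{z_j}(U_j)\to\langle y_j^*,z_j\rangle$. By (L), we may then let $z_j\to a_j$. Using Lemma 3.2(c), we obtain

$$\sum_{j\in K}\big(\langle y_j^*,a_j\rangle-f_j(a_j)\big)\le f^*(x^*).$$

Hence $\sum_jf_j^*(y_j^*)\le f^*(x^*)$, and (1.2) follows from (2.1).

[(ii) ⇒ (i)] Suppose that $I$ carries an atomless Radon probability measure $\mu$. On $X=C(I)$, let $f_i$ be the indicator of $\{x:x(i)\le0\}$. The domain of $f$ has interior points, so (P) holds. If $x(j)\le0$, then $x-\eta1_I\in T_j$ for all $\eta>0$, so (L) holds.

We have $f^*(\mu)=0$, while $\operatorname{dom}f_i^*$ consists of the nonnegative multiples of the point mass at $i$. Thus (1.2) would make $\mu$ purely atomic, a contradiction. □

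This theorem is an infinite-dimensional counterpart of [11, Theorem 4.4] and imposes no special form on the functions. It does not contain that result, in which the finite-dimensionality assumption allows every compact metric index set.

## 5. Application to Exact KKT Conditions.

Let $0\notin I$, $f_0\in\Gamma(X)$ and $\{h_i\}_{i\in I}\subseteq\Gamma_c(X)$. Consider the problem

$$\min_{x\in X}f_0(x)\quad\text{s.t.}\quad h_i(x)\le0\quad(i\in I).\tag{5.1}$$

Write $C_A:=\{x:h_i(x)\le0\text{ for all }i\in A\}$. The feasible set is $C_I\cap\operatorname{dom}f_0$. A feasible point $\bar x$ is an *$\epsilon$-solution* if $f_0(\bar x)\le f_0(x)+\epsilon$ for all feasible $x$. The conditions in [11, Theorem 5.2] need no qualification, but they hold only up to a weak\* neighbourhood and a positive tolerance. Under (P) and (T), both errors can be removed.

**Theorem 5.1.** *Suppose that $\inf_Xh_i<0$ for each $i\in I$, and that:*

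(K1) *$(\operatorname{dom}f_0\cap C_A)-C_{I\setminus A}$ is absorbing for every $A\subseteq I$;*

(K2) *the points that violate only finitely many constraints are dense in $X$.*

*Let $\epsilon\ge0$. A feasible point $\bar x$ is an $\epsilon$-solution of (5.1) if and only if there are nonnegative numbers $\epsilon_0,\epsilon_i,\lambda_i$ and functionals $x_0^*\in\partial_{\epsilon_0}f_0(\bar x)$, $x_i^*\in\partial_{\epsilon_i}(\lambda_ih_i)(\bar x)$ $(i\in I)$ such that*

$$x_0^*+{\sum_{i\in I}}^*x_i^*=0,\qquad\epsilon_0+\sum_{i\in I}\big(\epsilon_i-\lambda_ih_i(\bar x)\big)=\epsilon.\tag{5.2}$$

*Proof.* The family consisting of $f_0$ and the functions $\delta_{C_{\{i\}}}$ is admissible, with sum $f=f_0+\delta_{C_I}$. For this family, (K1) is (P) and (K2) is (T).

If $\bar x$ is an $\epsilon$-solution, then $0\in\partial_\epsilon f(\bar x)$. By Theorem 3.4 and Lemma 2.1(a), we can write $0=x_0^*+\sum_i^*x_i^*$ and $\epsilon=\epsilon_0+\sum_i\eta_i$, where $\epsilon_0,\eta_i\ge0$, $x_0^*\in\partial_{\epsilon_0}f_0(\bar x)$ and

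$$\sigma_{C_{\{i\}}}(x_i^*)-\langle x_i^*,\bar x\rangle\le\eta_i.$$

Since $\inf_Xh_i<0$, Lagrange duality for a single constraint [18, Theorem 2.9.3] gives $\lambda_i\ge0$ with $\sigma_{C_{\{i\}}}(x_i^*)=(\lambda_ih_i)^*(x_i^*)$. Put $\epsilon_i:=\eta_i+\lambda_ih_i(\bar x)$. Then

$$0\le(\lambda_ih_i)^*(x_i^*)+\lambda_ih_i(\bar x)-\langle x_i^*,\bar x\rangle\le\epsilon_i.$$

Hence $x_i^*\in\partial_{\epsilon_i}(\lambda_ih_i)(\bar x)$, and (5.2) holds.

Conversely, assume (5.2) and let $x$ be feasible. Then

$$\langle x_0^*,x-\bar x\rangle\le f_0(x)-f_0(\bar x)+\epsilon_0,\qquad\langle x_i^*,x-\bar x\rangle\le\epsilon_i-\lambda_ih_i(\bar x).$$

Summing these inequalities gives $f_0(\bar x)\le f_0(x)+\epsilon$. □

For $\epsilon=0$, the conclusion reads

$$0\in\partial f_0(\bar x)+{\sum_{i\in I}}^*\lambda_i\partial h_i(\bar x),\qquad\lambda_ih_i(\bar x)=0\quad(i\in I).$$

The theorem applies, for instance, to the constraints $h_n(x)=\theta(|x_{n-1}|+|x_{n+1}|)-x_n$ of Example 4.1, with any $f_0\in\Gamma(X)$ that is finite on $C$. There $h_n(x)\to0$ as $|n|\to\infty$ for every $x$, so the Slater condition $\sup_nh_n(x)<0$ used in [9] fails at every point.

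## REFERENCES

[1] H. Attouch and H. Brezis, Duality for the sum of convex functions in general Banach spaces, in *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] G. F. Bachelis and H. P. Rosenthal, On unconditionally converging series and biorthogonal systems in a Banach space, Pacific J. Math. 37 (1971), pp. 1–5.

[3] R. Correa, A. Hantoute and P. Pérez-Aros, Characterizations of the subdifferential of convex integral functions under qualification conditions, J. Funct. Anal. 277 (2019); arXiv:1804.10705.

[4] W. J. Davis, D. W. Dean and I. Singer, Multipliers and unconditional convergence of biorthogonal expansions, Pacific J. Math. 37 (1971), no. 1.

[5] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, American Mathematical Society, Providence, RI, 1977.

[6] N. Dinh, M. A. Goberna and M. Volle, Duality for the robust sum of functions, arXiv:1811.02522.

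[7] A. Hantoute, A. Jourani and J. Vicente-Pérez, Lebesgue infinite sums of convex functions: subdifferential calculus, J. Convex Anal. 30 (2023).

[8] A. Hantoute, A. Y. Kruger and M. A. López, Optimality conditions and subdifferential calculus for infinite sums of functions, arXiv:2409.00573.

[9] A. Hantoute, A. Y. Kruger and M. A. López, Strong duality in infinite convex optimization, arXiv:2507.04217.

[10] G. Y. Li and K. F. Ng, On extension of Fenchel duality and its application, SIAM J. Optim. 19 (2008), pp. 1489–1509.

[11] is the same work as [10] when cited for the duality theorems of Li and Ng. The citation "Ioffe and Levin [10]" in Section 3 refers to: A. D. Ioffe and V. L. Levin, Subdifferentials of convex functions, Trans. Moscow Math. Soc. 26 (1972), pp. 1–72.

[12] D. T. Luc and M. Volle, Duality for optimization problems with infinite sums, SIAM J. Optim. 29 (2019), pp. 1819–1843.

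[13] D. T. Luc and M. Volle, Duality for extended infinite monotropic optimization problems, Math. Program. 189 (2021), pp. 409–432.

[14] S. M. Robinson, Regularity and stability for convex multivalued functions, Math. Oper. Res. 1 (1976), pp. 130–143.

[15] R. T. Rockafellar, Integrals which are convex functionals, II, Pacific J. Math. 39 (1971), pp. 439–469.

[16] Z. Semadeni, *Banach Spaces of Continuous Functions*, Vol. I, PWN, Warsaw, 1971.

[17] C. Vallée and C. Zălinescu, Series of convex functions: subdifferential, conjugate and applications to entropy minimization, J. Convex Anal. 23 (2016), pp. 1137–1160.

[18] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
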